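\documentclass[12pt,reqno]{amsart}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title[Unit-time job shops with cluster conflict graphs]{Minimizing the
makespan in two-machine unit-time job shops with cluster conflict graphs:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Job shop scheduling; conflict graphs; cluster graphs; makespan}

\begin{document}

\begin{abstract}
We consider the two-machine job shop with unit-time operations in which
every job alternates between the machines and the conflict graph is a
disjoint union of cliques. Tellache and Azerine found a formula for the
minimum makespan and showed that, when the cliques are given, an optimal
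schedule can be built in time linear in the number of operations. We give a
short proof of both statements. Adding dummy jobs and merging cliques
reduces the problem to three cliques and two fully loaded machines, and a
single greedy rule then schedules the instance without idle time.
\end{abstract}

\maketitle

\section{Introduction}

Jobs that need the same tool or operator cannot run at the same time, even
on different machines. The Job Shop problem with Conflict graph (JSC),
introduced by Tellache and Azerine~\cite{TA26}, records such restrictions in
a graph on the jobs. This paper concerns the case of two machines and
unit-time operations.

An instance has two machines $M_1,M_2$ and $n\ge1$ jobs $J_1,\ldots,J_n$.
Job $J_j$ is a sequence of $m_j\ge1$ operations, to be performed one after
another, and each operation occupies a prescribed machine for one time unit.
As in~\cite{TA26}, consecutive operations of a job use different machines. A
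machine performs at most one operation at a time, and jobs adjacent in the
conflict graph are never processed simultaneously. We seek a schedule whose
makespan has the minimum value $C_{\max}^*$. The conflict graph is a
\emph{cluster graph} if its connected components are cliques.

For cluster graphs, Theorem~2 of~\cite{TA26} gives a formula for
$C_{\max}^*$ and a linear-time algorithm. Its proof builds the schedule slot
by slot and has three main parts. A selection lemma goes through the
possible combinations of tight machines and tight cliques. A repair lemma
changes the selection when it fails to lower the bound. Finally, to spend
constant time per slot, the jobs are replaced by at most sixteen
representatives, which are shown to suffice for both lemmas and are
maintained with the help of load buckets.

In this paper, we prove the whole theorem, including the running time, by
first making the instance harder without raising the bound. We fill both
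machines with dummy jobs and merge the cliques into three. Both machines are
then tight in every slot, so there is only one kind of selection, and one
rule makes a selection that never needs repair. Since there are only three
cliques, no representatives or buckets are needed. The proof uses no outside
result. As a by-product, the same rule gives a compactly described optimal
schedule in $O(n)$ arithmetic operations when each job is specified by its
first machine and its length.

Section~\ref{sec:literature} discusses earlier work and the origin of the
ingredients. Section~\ref{sec:cluster} contains the proof, and
Section~\ref{sec:conclusions} concludes.

\section{Literature review}\label{sec:literature}

Without conflicts, Hefetz and Adiri~\cite{HA82} solved the two-machine
unit-time job shop, in time linear in the number of operations, by giving
priority to the job with the most remaining work. Kubiak, Sethi and
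Sriskandarajah~\cite{KSS95} treated compactly encoded instances. With an
arbitrary conflict graph, Tellache and Boudhar~\cite{TB18} showed that even
the two-machine unit-time flow shop is strongly NP-hard. For cluster graphs,
the only earlier proof we know of is the one in~\cite{TA26}.

We keep several ideas from that proof: the lower bound, the slot-by-slot
construction, and the pairing of a job inside a clique with a job outside
it. Our preference for jobs with at least two operations makes in advance
the exchange performed by its repair lemma, and is also a weak form of the
priority used in~\cite{HA82}.

The two devices in our reduction are familiar from open shop scheduling.
Equalizing loads with dummy work is standard for the preemptive open shop;
see Gonzalez and Sahni~\cite{GS76}. De Werra~\cite{dW89} solved the
two-machine open shop by collecting the jobs into three batches, and
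Chernykh and Lgotina~\cite{CL19} use job aggregation for the routing open
shop. Our contribution is to observe that these devices lead to a class of
JSC instances that is closed under one greedy step.

\section{Linear-time algorithm for cluster conflict graphs}
\label{sec:cluster}

Let $Q_1,\ldots,Q_q$ be the components of the conflict graph, which we
simply call cliques. The \emph{load} of a machine, or of a set of jobs, is
its number of operations. We write $L_k$ for the load of $M_k$, $L_Q$ for
the load of a set $Q$ of jobs, and $N=L_1+L_2$. A job \emph{starts on} the
machine of its first operation. Put $\delta=1$ if $L_1=L_2$ and all jobs
start on the same machine, and $\delta=0$ otherwise.

\begin{theorem}[Tellache and Azerine~\cite{TA26}]\label{thm:cluster}
Every JSC instance with two machines, unit-time operations and a cluster
conflict graph satisfies
\begin{equation}\label{eq:optimum}
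C_{\max}^*=\max\Bigl\{\max_{1\le r\le q}L_{Q_r},\
\max\{L_1,L_2\}+\delta\Bigr\}.
\end{equation}
If the cliques are given, an optimal schedule can be found in $O(N)$ time.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
Let $T$ be the right-hand side of~\eqref{eq:optimum}. The operations of one
machine, or of one clique, are performed one at a time. If $\delta=1$, one
of the two equally loaded machines is moreover idle until time~$1$. Hence
$C_{\max}^*\ge T$, and it remains to find a schedule of makespan at
most~$T$.

Because jobs alternate between the machines, a job of even length loads them
equally, and a job of odd length has one extra operation on the machine on
which it starts. Therefore,
\begin{equation}\label{eq:parity}
\text{if all jobs start on $M_1$, then $L_1-L_2$ is the number of jobs of
odd length.}
\end{equation}

For an integer $H\ge1$, call an instance \emph{$H$-full} if
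\begin{itemize}
\item[(a)] both machines have load $H$;
\item[(b)] there are three cliques, possibly empty, each of load at most
$H$;
\item[(c)] some job starts on $M_1$ and some job starts on $M_2$.
\end{itemize}

\begin{lemma}\label{lem:reduction}
The given instance can be made $T$-full by adding jobs and merging cliques.
\end{lemma}

\begin{proof}
For $k=1,2$, add $T-L_k$ dummy jobs, each consisting of one operation on
$M_k$ and forming a clique of its own. This gives~(a). If (c) failed, say
with all jobs starting on $M_1$, then no dummy job was added on $M_2$. For
the original instance, \eqref{eq:parity} would give $T=L_2\le L_1\le T$, and
thus $\delta=1$. This contradicts $T\ge L_2+\delta$.

List the cliques in any order, and let $Q$ be the first one at which the
cumulative load exceeds $T$. The cliques before $Q$ have total load at most
$T$. So do those after $Q$, since there are $2T$ operations in all. Merging
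each of these two families into one clique gives~(b).
\end{proof}

Now consider any $H$-full instance. Let $X$ be a clique of largest load and
let $Y$ be the set of all other jobs. By (a) and~(b),
\begin{equation}\label{eq:sides}
L_X\ge 2H/3\qquad\text{and}\qquad L_Y\ge H.
\end{equation}
In particular, both sets are nonempty. If every job of $X$ started on the
same machine as every job of $Y$, then all jobs would start on one machine,
contrary to~(c). We can therefore name the two sets $S_1,S_2$, in some
order, so that $S_k$ contains a job starting on $M_k$ for $k=1,2$. The first
time slot is filled as follows.

\begin{quote}
\textbf{Rule.} For $k=1,2$, choose a job of $S_k$ that starts on $M_k$,
taking one with at least two operations if possible, and process its first
operation.
\end{quote}

The two operations use different machines and lie in different cliques, so
the slot is feasible. Deleting them, together with any job that becomes
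empty, leaves the \emph{remaining instance}.

\begin{lemma}\label{lem:step}
If $H\ge2$, the remaining instance is $(H-1)$-full.
\end{lemma}

\begin{proof}
Each machine loses one operation, which gives~(a). Suppose that a clique $Q$
still has load $H$. It lost no operation, so $Q\subseteq Y$. By the choice
of $X$, we had $L_X=H$, hence $L_Y=H$ and $Q=Y$. But $Y$ did lose an
operation. This proves~(b).

Suppose that (c) fails; by symmetry, let all remaining jobs start on $M_1$.
By (a) and~\eqref{eq:parity}, they all have even length. The job $J_u$ just
processed on $M_1$ had only one operation, since otherwise it would now
start on $M_2$. By~\eqref{eq:sides}, the set $S_1$ had load greater
than~$1$, so it contains another job. That job was not processed in the
slot, starts on $M_1$, and has at least two operations. The rule would
therefore not have chosen $J_u$, a contradiction.
\end{proof}

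Start from the $T$-full instance of Lemma~\ref{lem:reduction}. By
Lemma~\ref{lem:step}, the rule can be applied for $H=T,T-1,\ldots,1$, and it
schedules all $2T$ operations in $T$ slots. Merging cliques only adds
conflicts, so removing the dummy jobs leaves a feasible schedule of the
original instance. This proves~\eqref{eq:optimum}.

As $T\le N+1$, the reduction takes $O(N)$ time. Store the three clique
loads, and keep the jobs in twelve lists according to their clique, the
machine on which they currently start, and whether they have more than one
operation left. The rule only compares the three loads and inspects the
heads of the lists. It then updates two loads and moves or deletes two jobs.
Each of the $T$ slots thus takes constant time.
\end{proof}

The preference in the rule cannot be dropped. Writing jobs as sequences of
machine indices, take the $3$-full instance with nonempty cliques $\{1,12\}$
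and $\{212\}$. Processing the jobs $1$ and $212$ in the first slot leaves
two copies of $12$, which need three more slots. The rule processes $12$ and
$212$ instead.

A job is determined by its first machine and its length, so $N$ can be
exponential in the size of a compact input. The following consequence of the
proof covers this encoding. A \emph{block} is a time interval in which at
most two jobs are processed, each throughout the interval.

\begin{corollary}\label{cor:compact}
In the setting of Theorem~\ref{thm:cluster}, suppose that each job is given
by its clique, its first machine and its length. An optimal schedule
consisting of $O(n)$ blocks can be computed with $O(n)$ arithmetic
operations.
\end{corollary}

\begin{proof}
Let $d=T-\max\{L_1,L_2\}$. In Lemma~\ref{lem:reduction}, use instead
$|L_1-L_2|\le n$ one-operation dummy jobs on the less loaded machine and, if
$d>0$, two dummy jobs of length $d$ that start on different machines. For
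$d=0$ nothing has changed. For $d>0$, conditions (a) and (c) are immediate,
and the same merging gives~(b). The $T$-full instance now has at most $2n+2$
jobs.

After each application of the rule, keep processing the same two jobs as
long as both have at least two operations left and the third clique has load
less than the current value of $H$. The two jobs exchange machines in each
such slot and remain unfinished, so the instance stays full. The length of
the resulting block is found in $O(1)$ operations from the two job lengths,
the load of the third clique, and $H$.

In the last slot of a block, either the length of a job drops to $1$ or $0$,
or $H-L_Q$ drops to $0$ for the third clique $Q$. The first event occurs at
most twice per job. The second occurs at most once per clique, since $H-L_Q$
never increases. There are thus at most $2(2n+2)+3$ blocks.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

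For two machines, unit-time operations and a cluster conflict graph, the
makespan formula and the linear running time of~\cite{TA26} follow from two
facts. Every instance extends to a full instance with three cliques and the
same bound, and one greedy step keeps an instance full. It would be
interesting to know which other classes of conflict graphs allow a
comparable reduction to a bounded number of groups of jobs.

\end{document}
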